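# The Discrete Resource Allocation Game on Social Networks: A Short Proof of Sequential Best-Response Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource allocation game of Lee, Livanos, Mehta and Sundaram (2018), each of $n$ agents divides a time budget among her neighbors, and two neighbors interact for the smaller of the amounts they propose to each other. Their main theorem says that sequential best-response dynamics converge to a Nash equilibrium, however asymmetric the preferences. We give a short, self-contained proof under two assumptions that the original proof also uses: proposals are multiples of a unit $\eta>0$, and utilities are strictly increasing. Concavity is not needed. The new observation is that, while the total unused time stays constant, so does the *larger* proposal on every edge, and hence no agent moves twice. It follows that the dynamics stop within $K+n(K+1)$ rounds, where $K$ is the total budget divided by $2\eta$.

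## 1 Introduction

Time is a scarce resource (Becker, 1965), and time spent with another person needs that person's consent. Suppose that a researcher cancels an hour with one collaborator to accept an invitation from another. The first collaborator now has a free hour and offers it to a third person, who may cancel a meeting of her own. People need not value each other equally, so total welfare can fall along such a chain. This raises the question:

> *Why must the rescheduling ever stop?*

Lee, Livanos, Mehta and Sundaram (2018), henceforth LLMS, model this situation as the *resource allocation game*. Their main result (Theorem 14) is that sequential best responses converge to a Nash equilibrium when time comes in discrete units and utilities are non-negative, increasing and concave. Their proof passes through four lemmas and seven auxiliary claims. We derive the theorem from two observations of a few lines each.

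### 1.1 Our Technical Contributions

**Theorem 1 (Informal).** *If utilities are strictly increasing and proposals are multiples of $\eta$, then sequential best-response dynamics reach a Nash equilibrium within $K+n(K+1)$ rounds, where $K$ is the total budget divided by $2\eta$. This holds for every initial profile, every order of play and every choice among best responses.*

Following LLMS, we track the *slack*, that is, the time not spent in any interaction. A move either lowers the total slack, or is a *reshuffle* by a player who is fully booked both before and after it. Moves of the first kind are easy to count. The difficulty is to rule out an endless sequence of reshuffles.

For this we look at the maximum of the two proposals on each edge. Reshuffles never change these maxima, and they are exactly the offers that a reshuffling player faces. A player who has answered them once has no reason to move again.

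### 1.2 Related Work

The closest work is that of LLMS, and we know of no other proof of their theorem. The model, the use of total slack and the notion of reshuffling are theirs. Our Lemma 2 is a condensed form of the case analysis behind their Lemma 11.

The proofs differ in how they treat constant slack. LLMS (Lemma 13) split the players into two classes and show that the first class never moves and never shrinks. They then argue that utilities in the second class never fall, rise by a minimum increment at each move, and are bounded. Our Lemma 3 replaces all of this with one invariant. It also avoids an assertion in their argument that can fail (see Appendix A), and it bounds the length of the whole run independently of the utilities.

Anshelevich and Hoefer (2012) study contribution games in which both endpoints of an edge receive the same reward. There, half the social welfare is an exact potential in the sense of Monderer and Shapley (1996), an argument that depends on the symmetry. Cseh and Skutella (2019) allow asymmetric preferences in stable allocation, and use a lexicographic potential whose first coordinate is the total allocation. Their steps are bilateral and can cycle, so they construct particular paths to stability.

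Section 2 defines the game. Section 3 gives the proof, followed by examples on the role of the two assumptions. Section 4 concludes.

## 2 Preliminaries

We recall the game and its dynamics in the notation of LLMS.

### 2.1 Game Model

The $n$ players are the vertices of an undirected graph $G=(V,E)$. Player $i$ has a set of neighbors $\mathcal N_i$ and a budget $\beta_i\ge0$. We omit loops, which in LLMS only store unused time. A strategy of $i$ is a vector of non-negative *proposals* $f_i=(f_{ij})_{j\in\mathcal N_i}$ with $\sum_j f_{ij}\le\beta_i$. We call $(f_{ji})_{j\in\mathcal N_i}$ the *offers* to $i$.

At a profile $f$, the *interaction frequency* on the edge $ij$ is $f^*_{ij}=\min\{f_{ij},f_{ji}\}$, and we write $f_i^*=(f^*_{ij})_{j\in\mathcal N_i}$. The utility and the *slack* of player $i$ are

$$
u_i(f)=\sum_{j\in\mathcal N_i}w_{ij}\,u_{ij}(f^*_{ij}),
\qquad
Sl_i(f)=\beta_i-\sum_{j\in\mathcal N_i}f^*_{ij}\;\ge\;0 .
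$$

The *total slack* is $Sl(f)=\sum_i Sl_i(f)$. No relation is assumed between the weights $w_{ij}$ and $w_{ji}$, or between the functions $u_{ij}$ and $u_{ji}$. We make two assumptions.

* **(A1) Monotonicity.** Each function $w_{ij}u_{ij}$ is strictly increasing.
* **(A2) Granularity.** Budgets and proposals are multiples of a fixed $\eta>0$.

Assumption (A2) is the standing assumption under which LLMS state their theorem (their Section 3.2). Assumption (A1) is the sense in which they use "increasing": the proof of their Lemma 11 needs a player with slack and an unmatched offer to gain strictly by accepting more. Remark 6 covers weakly increasing utilities under a tie-breaking rule.

### 2.2 Best-Response Dynamics and Nash Equilibria

A *best response* of player $i$ is a strategy that maximizes $u_i$ when the other strategies are fixed. Her set of best responses depends only on the offers to her. A profile is a *Nash equilibrium* if everyone is playing a best response.

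The *sequential best-response dynamics* start from any profile. In each round, an arbitrary player who is not playing a best response switches to an arbitrary best response. We call this a *move*; it strictly increases the mover's utility. The dynamics stop exactly when they reach a Nash equilibrium.

LLMS call a player *pessimistic* if she keeps the time left over after matching all offers, and *optimistic* if she uses some of it to propose more than she is offered. Since we allow every best response, both types and all mixtures are covered.

## 3 Convergence Analysis and Results

### 3.1 Convergence of the General Model

Call a move by player $i$ from profile $f$ to profile $g$ a *reshuffle* if $Sl_i(f)=Sl_i(g)=0$. We first show that all other moves make progress.

**Lemma 2.** *Under (A1), every move is a reshuffle or strictly decreases the slack of the mover.*

*Proof.* Let $i$ move from $f$ to $g$. If $Sl_i(g)=0$ there is nothing to prove, so suppose $Sl_i(g)>0$.

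Then $i$ has accepted every offer in full: $g^*_{ij}=f_{ji}$ for all $j\in\mathcal N_i$. Indeed, if $g^*_{ik}<f_{ki}$, she could instead propose $g_i^*$ with its $k$-th entry raised by $\min\{Sl_i(g),\,f_{ki}-g^*_{ik}\}$. This is feasible and, by (A1), strictly better.

Hence $g^*_{ij}=f_{ji}\ge f^*_{ij}$ for all $j$. Moreover $g_i^*\ne f_i^*$, because her utility has changed. So $Sl_i(g)<Sl_i(f)$. ∎

The next lemma is the key step.

**Lemma 3.** *In a sequence of consecutive reshuffles, no player moves twice.*

*Proof.* Let $m_{ij}=\max\{f_{ij},f_{ji}\}$ be the larger proposal on the edge $ij$ at the current profile $f$. If $Sl_i(f)=0$, then $\sum_j f_{ij}\le\beta_i=\sum_j f^*_{ij}$. Since $f_{ij}\ge f^*_{ij}$ term by term, this forces $f_{ij}=f^*_{ij}\le f_{ji}$, and so

$$
m_{ij}=f_{ji}\qquad\text{for all } j\in\mathcal N_i. \tag{1}
$$

Thus (1) holds both just before and just after a reshuffle by $i$. Her move changes neither the offers $f_{ji}$ nor the proposals on edges away from $i$. Therefore $m$ is constant on every edge throughout the sequence.

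By (1), player $i$ faces the same offers $(m_{ij})_{j\in\mathcal N_i}$ whenever she moves in the sequence. Just before a second move she would still hold the strategy chosen at her first, which is a best response to these offers. But a player who is playing a best response does not move. ∎

The theorem now follows by counting.

**Theorem 4.** *Consider a game satisfying (A1) and (A2), and let $K=\frac1{2\eta}\sum_i\beta_i$. Every run of the sequential best-response dynamics reaches a Nash equilibrium within $K+n(K+1)$ rounds.*

*Proof.* We have $Sl(f)=\sum_i\beta_i-2\sum_{ij\in E}f^*_{ij}$. A move by $i$ affects only edges at $i$, so it changes $Sl$ by twice the change in $Sl_i$. A reshuffle therefore preserves $Sl$. By Lemma 2 and (A2), every other move lowers $Sl$ by at least $2\eta$.

Since $0\le Sl\le\sum_i\beta_i$, there are at most $K$ such other moves. They separate the reshuffles into at most $K+1$ blocks, each of length at most $n$ by Lemma 3. So the dynamics stop within $K+n(K+1)$ rounds, and they stop only at a Nash equilibrium. ∎

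Theorem 14 of LLMS is the convergence statement in the case where the $u_{ij}$ are also non-negative and concave. The same proof covers two variants of the model.

**Remark 5 (Real-valued deviations).** One may let players optimize over all real-valued strategies, and assume only that the proposals made along the run are multiples of $\eta$. Lemmas 2 and 3 hold verbatim for real strategies, and the count uses only the proposals actually made. So the bound is unchanged, and the final profile is an equilibrium against all real deviations.

**Remark 6 (Weakly increasing utilities).** We used (A1) only to show that a mover who is left with positive slack has accepted every offer in full. So Theorem 4 also holds for non-decreasing $w_{ij}u_{ij}$, including zero weights, provided that movers choose best responses with this property. They always can: trim any best response to its interaction frequencies, then raise these until the budget or the offers run out. The best-response procedure in Appendix C of LLMS has this property.

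### 3.2 No Convergence without the Assumptions

Neither assumption can simply be deleted. In both examples below, $u_{ij}(x)=x$.

**Example 7 (No granularity).** Take the path $1-2-3$ with budgets $1,1,0$ and positive weights. Put $a_t=\frac12-2^{-t-1}$, and start from $f_{21}=a_0$, $f_{12}=a_1$ and $f_{23}=f_{32}=0$. Player 2 moves in the odd rounds and player 1 in the even rounds.

In round $t\ge1$ the mover has been proposing $a_{t-1}$ against an offer of $a_t$, and she raises this proposal to $a_{t+1}$. Since $a_{t+1}<\frac12$, player 2 can also alternate $f_{23}$ between $\frac12$ and $0$ at her moves. Each new strategy accepts all offers, so it is a best response. The sequence of profiles has no limit.

**Example 8 (Zero weights with arbitrary tie-breaking).** Take three pairs of players $A_0,A_1,A_2$, indexed modulo 3, and join any two players in different pairs. Let $\eta=1$ and let all budgets be 2. A member of $A_k$ has weight $\frac12$ for each member of $A_{k-1}$ and weight $0$ for each member of $A_{k+1}$.

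Consider profiles in which each member of $A_k$ proposes one unit backward to a member of $A_{k-1}$ and one unit forward to a member of $A_{k+1}$, and the two members of a pair have different forward targets. Each player then receives exactly one offer that she values. She is playing a best response if and only if her backward unit matches it.

Start with exactly the members of $A_0$ mismatched. Let each of them in turn correct her backward unit and switch her forward target. Now exactly the members of $A_1$ are mismatched, and the process repeats forever.

## 4 Conclusion

With discrete proposals and strictly increasing utilities, sequential best responses converge because each move either raises the sum of the smaller proposals on the edges, or is a reshuffle and leaves every larger proposal fixed. The first can happen at most $K$ times, and the second at most $n$ times in a row.

Linear dependence on $K$ is unavoidable. Take two adjacent players with budgets $\beta$, starting from the proposals $\eta$ and $0$. If each outbids the other by $\eta$ for as long as her budget allows, they need $K=\beta/\eta$ rounds. We do not know whether the product $nK$ in Theorem 4 is necessary.

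## Appendix A. Waiting Players in the Original Argument

This appendix is not needed for Theorem 4. The partition in the proof of Lemma 13 of LLMS rests on the assertion that, once the total slack has stabilized, every player with an unmatched offer has zero slack. This is true of the player who moves, but it can fail for a player who is waiting.

Take the path $1-2-3-4$ with unit budgets, $\eta=1$, $u_{ij}(x)=x$, and positive weights satisfying $w_{23}>w_{21}$ and $w_{32}>w_{34}$. Start from $f_{12}=f_{23}=f_{34}=f_{43}=1$, with all other proposals zero. Let player 3 move her unit to player 2. The result is a Nash equilibrium, and the total slack equals 2 throughout the run. Yet at the start, player 2 has both positive slack and an unmatched offer from player 1.

Our Lemma 3 is unaffected, because it applies (1) to a player only just before and just after her own moves.
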